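# A Short Proof of the CoPS Guarantee for Cross-Task Experience Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Yang, Zhao, Gu and Zhou (2024) bounds the suboptimality of an LLM agent that selects its in-context experiences by a pessimistic rule. Its proof imports a generalization bound for misspecified maximum likelihood, where most of the work lies. We give a self-contained proof of about a page, with the same assumptions and constants. One application of Hölder's inequality handles both misspecification and dependence within a trajectory. We also settle how the theorem must be read. Its bound always holds with the stated probability at a random test instance, which is the statement the original proof addresses. The form averaged over test instances holds once the penalty weight is at least of order $T^{-2}$, where $T$ is the trajectory length, and is false without such a restriction.

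## 1 Introduction

An agent built on a large language model (LLM) can be prompted with experiences from earlier tasks. CoPS (Yang et al., 2024) selects these experiences by maximizing the reward the model obtains, minus a penalty for distribution shift. Its main guarantee concerns the offline setting. It bounds the loss against the best selection strategy by the pretraining error times the $\chi^2$ shift of that best strategy.

The published argument relies on a pretraining lemma of Lin et al. (2023). The usual proof of such a lemma compares the fitted model with the expert, and separately compares the expert with a good model in the class. Both tail bounds are repeated at every time step, and the resulting Hellinger estimate is then moved from a cover point to the estimator. This suggests a question:

<p align="center"><i>Can one direct likelihood comparison replace all of these steps?</i></p>

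It can. We make three contributions.

- We prove the offline theorem from the Hölder, Cauchy–Schwarz and Markov inequalities (Theorem 4.4). The whole proof, including the analysis of pretraining, is Appendix A.1.
- The source displays its bound averaged over test instances, while its proof treats one random instance. We prove the latter statement in full. We prove the averaged statement up to an explicit correction, and show by a counterexample that a correction of this order is necessary (Proposition 4.5).
- The same proof gives the source's online bound for a pessimistic rule. For the optimistic rule stated there, the bound is false (Proposition 4.6).

**Notations** Let $[T]=\{1,\dots,T\}$. For distributions $P,Q$, put
$$w(P,Q)=\sqrt{1+\chi^2(P,Q)}=\Big(\sum_z P(z)^2/Q(z)\Big)^{1/2}\in[1,\infty].$$
States and actions are sentences, so we write sums. For densities, replace them by integrals. As in the source, maximizers are assumed to exist and to be measurable.

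## 2 Related Work

### 2.1 Pessimistic Selection

Jin et al. (2021) analyzed pessimism in offline reinforcement learning. Huang et al. (2024) implemented it with a $\chi^2$ penalty, and Huang et al. (2025) gave per-prompt guarantees in terms of a given mean squared reward error. The closest work is Yang et al. (2024). We keep their change of measure, their use of Markov's inequality over test instances, and the standard pessimistic comparison. Our simplification mainly concerns the statistical input to those steps.

### 2.2 Theory of Maximum Likelihood

Controlling Hellinger error through the square root of a likelihood ratio is classical (Barron and Cover, 1991; van de Geer, 2000; Zhang, 2006). Lin et al. (2023) adapted this analysis to supervised pretraining. Foster et al. (2024) gave a related bound under $\chi^2$ misspecification. Schlaginhaufen and Kamgarpour (2026) treated Rényi misspecification, again with two separate tail bounds.

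Fractional moments of the likelihood ratio against a model in the class appear in Kleijn and van der Vaart (2006) and Bhattacharya et al. (2019). Eliminating bad hypotheses by a union bound is the Occam argument of Blumer et al. (1987). We combine these two known devices through the Hölder estimate (4) below.

## 3 Methodology

### 3.1 Preliminary

We use the bandit model of Yang et al. (2024, Section 5). A task $M$ is drawn from a prior, and a state $s$ is drawn from $P_0^M$. We call $(M,s)$ a *test instance*. Action $a$ earns $r(s,a)\in[0,1]$, and an *experience* is a triple $(s,a,r(s,a))$.

Given $M$, draw $s_1,\dots,s_T$ independently from $P_0^M$ and let a *context algorithm* act on them in turn. Its first $t$ experiences form the collection $\mathcal T_t$, whose law we denote by $Q_t^M$. The source writes $\mathbb P_t^{M,\mathrm{Alg}^C}$ for this law.

An expert who knows $M$ labels each *query* $x_t=(\mathcal T_{t-1},s_t)$, $t\in[T]$, with an action $\bar a_t$. The *posterior average* of the expert, $\bar\pi(\cdot\mid x)$, is the conditional law of $\bar a_t$ given $x_t=x$. The $T$ labelled queries of one trajectory are generally dependent.

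### 3.2 Proposed Method

Let $\pi_\theta$ be any model, and let $\pi_{\theta^*}$ be one that approximates $\bar\pi$ well. We write
$$\frac{\pi_\theta}{\pi_{\theta^*}}=\sqrt{\frac{\pi_\theta}{\bar\pi}}\cdot\sqrt{\frac{\pi_\theta}{\bar\pi}}\cdot\frac{\bar\pi}{\pi_{\theta^*}}.$$
The mean of each square root is a Hellinger affinity. The mean of the last factor is bounded by assumption. A trajectory contributes $3T$ such factors, and Hölder's inequality separates them regardless of their dependence. The table shows what the new proof saves.

| Step | Existing route | This proof |
|---|---|---|
| Compare with $\theta^*$ | Two tail bounds, through $\bar\pi$ | One tail bound |
| Handle dependence | Repeat both at each step and take union bounds | Covered by the same Hölder inequality |
| Pass from the cover to the estimator | Perturb the likelihood and the Hellinger error | Perturb only the likelihood |
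| Bound the reward error | Total variation, Hellinger, then change of measure | One Cauchy–Schwarz inequality |

## 4 Theoretical Framework

### 4.1 LLM Pretraining

The pretraining data are $n$ independent labelled trajectories, each with a fresh task, and are independent of the test instance. The pretrained parameter $\hat\theta$ maximizes
$$L(\theta)=\prod_{i=1}^n\prod_{t=1}^T\pi_\theta(\bar a_t^i\mid x_t^i),\qquad\theta\in\Theta.$$
We use the source's hypotheses without change.

**Definition 4.1** (Lin et al., 2023). A set $\Theta_0\subseteq\Theta$ is a $\rho$-*cover* if each $\theta\in\Theta$ has some $\theta_0\in\Theta_0$ with $|\log\pi_\theta(a\mid x)-\log\pi_{\theta_0}(a\mid x)|\le\rho$ for all $a,x$. Throughout, $\rho=(nT)^{-2}$ and $N$ is the size of a $\rho$-cover.

**Assumption 4.2** (Lin et al., 2023). There are $\theta^*\in\Theta$ and $\epsilon_{\rm real}>0$ such that, for every $t\in[T]$,
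$$\mathbb E\,\frac{\bar\pi(\bar a_t\mid x_t)}{\pi_{\theta^*}(\bar a_t\mid x_t)}\le e^{\epsilon_{\rm real}}.$$

**Assumption 4.3** (Yang et al., 2024). A decoder supplies distributions $\mathrm{Dec}_{t-1}(\cdot\mid s)$ on collections. For some $C>1$, every $t\in[T]$, every $M$ and $s\sim P_0^M$,
$$C^{-2}Q_{t-1}^M\le \mathrm{Dec}_{t-1}(\cdot\mid s)\le C^2Q_{t-1}^M.$$

### 4.2 Guarantee for the Offline Setting

The offline dataset and the state $s$ determine a set $\mathcal P_s$ of candidate distributions on collections of length $T-1$. For $P\in\mathcal P_s$, define
$$V(P)=\mathbb E_{\mathcal T\sim P,\ a\sim\bar\pi(\cdot\mid\mathcal T,s)}\,r(s,a),$$
and define $\hat V(P)$ in the same way with $\pi_{\hat\theta}$ in place of $\bar\pi$. The OfflineCoPS rule is
$$\hat P\in\arg\max_{P\in\mathcal P_s}\Big\{\hat V(P)-\epsilon\, w\big(P,\mathrm{Dec}_{T-1}(\cdot\mid s)\big)\Big\},\tag{1}$$
with the source's penalty weight
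$$\epsilon=CT\sqrt\beta,\qquad \beta=\frac{5T\log(NT)}{n}+T\epsilon_{\rm real}.$$
Let $P^*$ maximize $V$ over $\mathcal P_s$, and put
$$\mathrm{gap}=V(P^*)-V(\hat P),\qquad \mathrm{SubOpt}=\mathbb E_{M,s}\,\mathrm{gap},\qquad B=2C\epsilon\sqrt{1+\chi^2(P^*,Q_{T-1}^M)}.$$

**Theorem 4.4.** Let $T\ge2$, and let Assumptions 4.2 and 4.3 hold. With probability at least $1-1/T$ over the pretraining data, both of the following hold:

**(a)** $\ \Pr_{M,s}(\mathrm{gap}>B)\le T^{-2}$.

**(b)** $\ \mathrm{SubOpt}\le\mathbb E_{M,s}B+T^{-2}-(1-1/T)\,C\epsilon$.

In particular, with probability at least $1-2/T$ over the pretraining data and the test instance,
$$V(P^*)-V(\hat P)\le 2C\epsilon\sqrt{1+\chi^2(P^*,Q_{T-1}^M)}.\tag{2}$$
If $C\epsilon\ge2/T^2$, then also $\mathrm{SubOpt}\le\mathbb E_{M,s}B$ with probability at least $1-1/T$.

*Proof.* The proof is in Appendix A.1. ∎

Yang et al. (2024) display their conclusion as $\mathrm{SubOpt}\le\mathbb E_{M,s}B$. However, the good event in their Appendix A.1 depends on the test instance, and their argument ends at (2). Averaging (2) leaves out the instances on which that event fails. The next result shows that no proof can give the averaged inequality for all parameter values.

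**Proposition 4.5.** For every $T\ge3$ and $C>1$, there is a problem satisfying Assumptions 4.2 and 4.3 for which, with probability tending to one as $n\to\infty$,
$$\mathrm{SubOpt}>\mathbb E_{M,s}B+\frac{1}{5400\,C^4T^2}.$$
In this problem $C\epsilon\ge1/(27000\,C^4T^2)$.

*Proof.* The construction is in Appendix A.2. ∎

Together, these results say the following.

- The guarantee (2) holds with the source's algorithm, assumptions, constants and confidence level.
- For fixed $C$, both the term $T^{-2}$ in (b) and the threshold $2/T^2$ have the best possible order.

### 4.3 Guarantee for the Online Setting

In round $t\in[T]$, a fresh instance $(M_t,s_t)$ arrives. The candidates are distributions on collections of length $t-1$, and may depend on $s_t$ and the history. Define $P_t^*$ and $\mathrm{gap}_t$ as above.

The source's OnlineCoPS rule maximizes $\hat V(P)+\lambda\,w(P,\mathrm{Dec}_{t-1}(\cdot\mid s_t))$, where
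$$\lambda=CT^2\sqrt{5T\log(NT^2)/n+T\epsilon_{\rm real}}\ \ge\ \epsilon.$$
Its claimed bound, read along the realized instances, is
$$\sum_{t=1}^T\mathrm{gap}_t\le2C\lambda\sum_{t=1}^T w\big(P_t^*,Q_{t-1}^{M_t}\big).\tag{3}$$

**Proposition 4.6.** Let $T\ge3$, and let Assumptions 4.2 and 4.3 hold. If the rule subtracts $\lambda w$, then (3) holds with probability at least $1-2/T$. If the rule adds $\lambda w$, then (3) can fail with probability one, even with a single task and a single state.

*Proof.* Both claims are proved in Appendix A.3. ∎

## 5 Conclusion, Limitation and Future Work

The offline CoPS guarantee follows from a direct likelihood comparison, one Cauchy–Schwarz inequality and the definition of the pessimistic rule. No external generalization theorem is needed.

Like the original, our theorem concerns the idealized bandit rule and requires a uniformly accurate decoder. It does not cover the embedding-based implementation of CoPS. Weakening the decoder assumption is a natural next step.

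## Appendix A: Additional Details in Section 4

### A.1 Proof of Theorem 4.4

Measure the error of a parameter by
$$h_t(\theta;M,s)^2=\mathbb E_{\mathcal T\sim Q_{t-1}^M}\sum_a\Big(\sqrt{\pi_\theta(a\mid\mathcal T,s)}-\sqrt{\bar\pi(a\mid\mathcal T,s)}\Big)^2,\qquad R(\theta)=\sum_{t=1}^T\mathbb E_{M,s}\,h_t^2.$$

**Lemma A.1.** With probability at least $1-1/T$, we have $R(\hat\theta)\le\beta$.

*Proof.* Fix $\theta$. Let $U_t=\sqrt{\pi_\theta/\bar\pi}$ and $W_t=\bar\pi/\pi_{\theta^*}$, both evaluated at $(\bar a_t\mid x_t)$. The denominators are almost surely positive. Since $\bar a_t$ has law $\bar\pi(\cdot\mid x_t)$ given $x_t$,
$$\mathbb EU_t=\mathbb E\sum_a\sqrt{\pi_\theta(a\mid x_t)\,\bar\pi(a\mid x_t)}=1-\tfrac12\mathbb Eh_t^2\le e^{-\mathbb Eh_t^2/2}.$$
Also $\mathbb EW_t\le e^{\epsilon_{\rm real}}$ by Assumption 4.2. Independence of the trajectories and Hölder's inequality with $3T$ equal exponents give
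$$\mathbb E\Big(\frac{L(\theta)}{L(\theta^*)}\Big)^{\frac1{3T}}
=\Big(\mathbb E\prod_{t=1}^T(U_tU_tW_t)^{\frac1{3T}}\Big)^{n}
\le\prod_{t=1}^T\big((\mathbb EU_t)^2\,\mathbb EW_t\big)^{\frac n{3T}}
\le e^{\frac n{3T}(T\epsilon_{\rm real}-R(\theta))}.\tag{4}$$
Call $\theta$ *bad* if $R(\theta)>\beta$. For bad $\theta$, the right side of (4) is at most $(NT)^{-5/3}$.

The cover splits $\Theta$ into at most $N$ cells, within each of which log-probabilities differ by at most $2\rho$. In every cell that contains a bad parameter, fix one bad representative. This choice does not depend on the data. If $\hat\theta$ is bad, the representative $\theta$ of its cell satisfies
$$L(\theta)\ge e^{-2nT\rho}L(\hat\theta)\ge e^{-2nT\rho}L(\theta^*).$$
By (4), Markov's inequality and a union bound, the probability that any representative satisfies this is at most $Ne^{2n\rho/3}(NT)^{-5/3}$. This is at most $1/T$, because $e^{n\rho}\le e^{1/4}\le NT$. ∎

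*Proof of Theorem 4.4.* Fix pretraining data with $R(\hat\theta)\le\beta$. For a test instance $(M,s)$, write
$$Q=Q_{T-1}^M,\qquad \hat\pi=\pi_{\hat\theta},\qquad h=h_T(\hat\theta;M,s),\qquad u=Ch/\epsilon.$$
Then $\mathbb E_{M,s}u^2\le C^2\beta/\epsilon^2=T^{-2}$. We claim that
$$u\le1\quad\Longrightarrow\quad\mathrm{gap}\le(1+u)B/2.\tag{5}$$

Let $b(P)$ be the penalty subtracted in (1). Assumption 4.3 gives
$$\epsilon\, w(P,Q)/C\le b(P)\le C\epsilon\,w(P,Q).$$
In particular $b(P^*)\le B/2$. We may assume $B<\infty$, so both $P^*$ and $\hat P$ have finite penalty.

For any $P$ with finite penalty, since $\hat\pi$ and $\bar\pi$ both sum to one over $a$,
$$\hat V(P)-V(P)=\sum_{\mathcal T,a}\Big[\frac{P}{\sqrt Q}\big(r-\tfrac12\big)\big(\sqrt{\hat\pi}+\sqrt{\bar\pi}\big)\Big]\Big[\sqrt Q\,\big(\sqrt{\hat\pi}-\sqrt{\bar\pi}\big)\Big],$$
where $\mathcal T$ ranges over the support of $Q$. We have $\sum_a(r-\frac12)^2(\sqrt{\hat\pi}+\sqrt{\bar\pi})^2\le\frac12\sum_a(\hat\pi+\bar\pi)=1$. So Cauchy–Schwarz gives
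$$|\hat V(P)-V(P)|\le w(P,Q)\,h\le u\,b(P).$$
If $u\le1$, this estimate and the rule (1) yield
$$V(\hat P)\ \ge\ \hat V(\hat P)-b(\hat P)\ \ge\ \hat V(P^*)-b(P^*)\ \ge\ V(P^*)-(1+u)\,b(P^*),$$
which proves (5).

Part (a) follows from (5) and $\Pr(u>1)\le\mathbb Eu^2\le T^{-2}$.

For (b), every test instance satisfies
$$\mathrm{gap}\le B+u^2-(1-u)C\epsilon.$$
When $u\le1$, this follows from (5) and $B\ge2C\epsilon$. When $u>1$, it follows from $\mathrm{gap}\le1$. Now take expectations and use $\mathbb Eu^2\le T^{-2}$ and $\mathbb Eu\le1/T$.

The last two assertions follow from $1/T+T^{-2}\le2/T$ and $1-1/T\ge1/2$. ∎

### A.2 Proof of Proposition 4.5

*Proof.* Put $p=(30C^2T)^{-2}$. There is one task and there are two states, one of which is *rare* and has probability $p$. The actions are $0$ and $1$, and $r(s,a)=a$. The context algorithm acts uniformly at random, the decoder is exact, and the offline dataset contains all four possible experiences.

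Call a query *special* if it occurs at step $T$ and its first, second and current states are all rare. Thus $x_T$ is special with probability $p^3$. On special queries, the expert repeats the first action of the collection with probability $2/3$. On all other queries it acts uniformly.

Let $\Theta=\{\theta',\theta^*\}$, defined as follows.

- The model $\theta'$ is the expert with $2/3$ replaced by $1/3$.
- The model $\theta^*$ equals the expert at step $T$. At earlier steps it plays $1$ with probability $\frac12+\gamma$, where $1-4\gamma^2=e^{-p^3/T}$.

For $t<T$ we have $\mathbb E[\bar\pi/\pi_{\theta^*}]=1/(1-4\gamma^2)$, so Assumption 4.2 holds with $\epsilon_{\rm real}=p^3/T$. Moreover,
$$\frac1n\,\mathbb E\log\frac{L(\theta')}{L(\theta^*)}=\frac{(T-1)p^3}{2T}-\frac{p^3\log2}{3}>0.$$
By the law of large numbers, $\hat\theta=\theta'$ with probability tending to one.

There are two candidates, $P^0$ and $P^1$. At the common state both equal $Q=Q_{T-1}^M$. At the rare state, $P^j$ is $Q$ conditioned on the first two states being rare and the first action being $j$. There $w(P^j,Q)=\sqrt2/p$ for both $j$, so the two penalties are equal.

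When $\hat\theta=\theta'$, the values at the rare state are
$$V(P^1)=\hat V(P^0)=\tfrac23,\qquad V(P^0)=\hat V(P^1)=\tfrac13.$$
The rule therefore selects $P^0$, and $\mathrm{SubOpt}=p/3$.

As $n\to\infty$, we have $\epsilon\to CTp^{3/2}$, so
$$\mathbb EB=2C\epsilon\,(1-p+\sqrt2)\ \longrightarrow\ 2(1-p+\sqrt2)\,C^2Tp^{3/2}<5C^2Tp^{3/2}=p/6.$$
For large $n$, it follows that $\mathrm{SubOpt}-\mathbb EB>p/6=1/(5400\,C^4T^2)$. Finally, $C\epsilon\ge C^2Tp^{3/2}=p/30=1/(27000\,C^4T^2)$. ∎

### A.3 Proof of Proposition 4.6

*Proof.* Suppose first that the rule subtracts $\lambda w$. Put $u_t=Ch_t(\hat\theta;M_t,s_t)/\lambda$. For pretraining data with $R(\hat\theta)\le\beta$,
$$\Pr\big(\max_t u_t>1\big)\le\sum_t\mathbb Eu_t^2=C^2R(\hat\theta)/\lambda^2\le T^{-2}.$$
The proof of (5) applies to any collection length, candidate set and positive penalty weight. Summing (5) over the rounds and using Lemma A.1 gives (3) with probability at least $1-2/T$.

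For the rule that adds $\lambda w$, take one task, one state, actions $0$ and $1$, and $r(s,a)=a$. Let the decoder be exact, and let the expert be the only model. Taking $n$ large and $\epsilon_{\rm real}$ small makes $\lambda$ as small as we wish.

The context algorithm plays $1$ with probability $\lambda^2$ at the first step, and plays $0$ in all other cases. For $t\ge2$, the law $Q_{t-1}^M$ then has two atoms, of masses $\lambda^2$ and $1-\lambda^2$. Let the candidates be the two point masses on these atoms, which the source's definition permits. The expert plays $1$ with probability $1/3$ after a collection that begins with action $1$, and with probability $2/3$ otherwise.

The two optimistic scores are $1/3+1$ and $2/3+\lambda/\sqrt{1-\lambda^2}$. For $\lambda\le1/2$, the rule selects the worse candidate in every round $t\ge2$. The left side of (3) is then $(T-1)/3$. The right side is at most $2CT\lambda/\sqrt{1-\lambda^2}$, which is smaller once $\lambda$ is small enough. ∎
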